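\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cle}{\preccurlyeq}
\newcommand{\cge}{\succcurlyeq}
\newcommand{\rmax}{\mathbb{R}_{\max}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\lA}{\underline{A}}
\newcommand{\uA}{\overline{A}}
\newcommand{\lB}{\underline{B}}
\newcommand{\uB}{\overline{B}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{The Bellman Inequality and Exact Interval Solutions\\
over Idempotent Semirings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Litvinov and Sobolevski\u{\i} proved that the minimal solutions of an
interval Bellman equation over an idempotent semiring have an exact
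interval estimate, computable in polynomially many operations. We derive
both assertions from one fact: the minimal solution of the equation is
also the least solution of the corresponding inequality. Their theorem on
stabilization of the iterative process is obtained by a single
cancellation, with fewer hypotheses and no spectral theory. An example
shows that their standing assumption, the existence of the closure matrix,
does not follow from their spectral condition.
\end{abstract}

\noindent\textbf{MSC codes:} 65G40, 16Y60, 15A80

\section*{Introduction}

Shortest paths, widest paths and many problems of dynamic programming lead
to the \emph{discrete stationary Bellman equation} $X=AX\oplus B$ over a
semiring with idempotent addition. This point of view goes back to
B.~A.~Carr\'e \cite{Carre} (see also \cite{BC,BCOQ}). The minimal solution
is $A^*B$, where $A^*$ is the closure of the $n\times n$ matrix $A$.

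G.~L.~Litvinov and A.~N.~Sobolevski\u{\i} \cite{LS} studied this equation
with interval data $\A$, $\B$. Their main result (\cite{LS}, Theorem~4 and
its Corollary, announced in \cite{LSDAN}) says that $\A^*\B$ is the least
interval containing all the minimal solutions, that its bounds are
attained, and that it can be found in polynomially many operations. For
nonnegative real matrices, exactness is due to W.~Barth and E.~Nuding
\cite{BN}. A companion result (\cite{LS}, Theorem~5; see also \cite{LMS})
says that, under a spectral condition, iteration reaches $\A^*\B$ in $n$
steps. Both are stated under the standing assumption that the closure
exists (\cite{LS}, subsection~4.2). Here we prove both from the
definitions.

The proofs of the main result in \cite{LS,LSDAN} make the intervals into a
semiring, identify matrices of intervals with intervals of matrices, use
monotonicity of the closure, and then appeal to an algorithm of semiring
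linear algebra. The later survey \cite{LRSS} also goes through the interval
semiring. We work with the inequality $AX\oplus B\cle X$. Increasing the
data shrinks its solution set, which gives exactness. Giving one unknown
its least admissible value leaves an inequality of the same kind, which
gives the algorithm together with its correctness. The earlier proof of
exactness is already brief, and ours too is a monotonicity argument; what
we save here is the supporting theory.

The saving is larger for the iterative process. The proof in \cite{LS}
uses the eigenvalue theorem of Dudnikov and Samborski\u{\i}, their formula
for the eigenvalue, the identity $(x\oplus y)^k=x^k\oplus y^k$, and the
block triangular form of a reducible matrix. We replace all four by
cancelling one diagonal entry of the closure. Commutativity, algebraic
closedness, the stabilization condition and the spectral condition then
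drop out of the statement.

The tools are classical. The description of $A^*B$ by an inequality is
standard \cite{BC,BCOQ}; D.~Kozen \cite{Kozen} takes it as an axiom and
passes from scalars to matrices by an elimination like the one below.
Deletion of closed paths is Carr\'e's argument. Bounding the weights of
closed paths by means of a vector with $AY\cle Y$ is well known in max
algebra, as is the fact that there a convergent closure series can be
truncated (see \cite{BSS}, Lemma~3.5 and subsection~2.1). Our point is that
these tools suffice in the generality of \cite{LS}.

Section~\ref{s:def} fixes the notation, and section~\ref{s:lemmas} proves
the two elementary lemmas that we need.

Section~\ref{s:main} is the central one. It contains the proofs of the main
theorem and of the theorem on iteration.

Section~\ref{s:spectral} is a complement, not needed for these proofs. We
show that the standing assumption cannot be removed from Theorem~5 of
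\cite{LS}, even over the max-plus algebra, and give two spectral conditions
that can replace it. Positive semirings are treated in
section~\ref{s:positive}.

\section{Idempotent semirings, matrices, and intervals}\label{s:def}

\subsection{Basic definitions}

Throughout, $S$ is a semiring with zero $\0$ and unity $\1\ne\0$, not
necessarily commutative. We write $xy$ for $x\odot y$. Except in
section~\ref{s:positive}, $S$ is \emph{idempotent}: $x\oplus x=x$. It is
ordered by putting $x\cle y$ when $x\oplus y=y$. Then
$x\oplus y=\sup\{x,y\}$ and both operations are monotone. As in \cite{LS},
an infinite sum means a supremum over which multiplication distributes on
both sides.

The \emph{cancellation condition} says that a nonzero factor can be
cancelled from an equality, on the left or on the right. It excludes zero
divisors, and it implies
\begin{equation}\label{e:cancel}
  cy\cle y,\quad y\ne\0\quad\Longrightarrow\quad c\cle\1,
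\end{equation}
because $cy\cle y$ means $(c\oplus\1)y=\1y$. We assume this condition only
where it is stated.

\subsection{Matrices and paths}

Matrices are ordered and summed entrywise and multiplied by the usual rule.
These operations inherit monotonicity and distributivity from $S$. The
\emph{closure} of a square matrix, in particular of a scalar, is
$A^*=E\oplus A\oplus A^2\oplus\dotsb$, if this sum exists; $E$ is the unit
matrix. Below, $A=(a_{ij})$ is of size $n\times n$, and $B$, $X$ are of
size $n\times s$.

A \emph{path} of length $k$ is a sequence of indices $i_0,\dots,i_k$. It is
\emph{closed} if $i_0=i_k$. Its \emph{weight} is
$a_{i_0i_1}\dotsm a_{i_{k-1}i_k}$, or $\1$ if $k=0$. Expanding the product
shows that $(A^k)_{ij}$ is the sum of the weights of the paths of length
$k$ from $i$ to $j$.

\subsection{Interval matrices}

An \emph{interval matrix} is a set
$\A=[\lA,\uA]=\{A\mid\lA\cle A\cle\uA\}$, where $\lA\cle\uA$. Products,
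finite and infinite sums, and the order $\cle$ are defined on lower and
upper bounds separately. Thus $\A^*$ exists when $\lA^*$ and $\uA^*$ do,
and
\begin{equation}\label{e:bounds}
  \A^*\B=\bigl[\lA^*\lB,\ \uA^*\uB\bigr].
\end{equation}
The \emph{strong interval extension} of \cite{LS} has the same operations,
but admits only entries whose bounds are both zero or both nonzero. Our
theorems hold for all interval matrices, and so for these in particular.

\section{Two known lemmas}\label{s:lemmas}

\subsection{The Bellman inequality}

\begin{lm}\label{l:least}
If $A^*$ exists, then $A^*B$ is the least solution of
\begin{equation}\label{e:ineq}
  AX\oplus B\cle X,
\end{equation}
and it satisfies \eqref{e:ineq} with equality.
\end{lm}

\begin{proof}
We have $A^*B=\bigoplus_{k\ge0}A^kB=B\oplus A(A^*B)$. If $X$ satisfies
\eqref{e:ineq}, then $B\cle X$ and $AX\cle X$. Hence $A^kB\cle X$ for all
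$k$, that is, $A^*B\cle X$.
\end{proof}

\subsection{Truncation of the closure}

The second lemma is not used in the proof of the main theorem.

\begin{lm}[Carr\'e]\label{l:delete}
If all closed paths of length at most $n$ have weight $\cle\1$, then $A^*$
exists and equals $E\oplus A\oplus\dots\oplus A^{n-1}$.
\end{lm}

\begin{proof}
In a path of length at least $n$, two of the first $n+1$ indices coincide.
Deleting the closed piece between them shortens the path, keeps its ends,
and does not decrease its weight. By repetition,
$A^k\cle E\oplus\dots\oplus A^{n-1}$ for every $k$.
\end{proof}

\section{Application to the interval Bellman equation}\label{s:main}

\subsection{The exact estimate and its computation}

Suppose that $\A^*$ exists. Lemma~\ref{l:least}, applied to each bound,
shows that $\A^*\B$ is the $\cle$-least interval matrix satisfying
$\X=\A\X\oplus\B$. It is called the \emph{minimal algebraic solution}. The
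\emph{united minimal solution set} is
$$
  \Sigma_{\min}(\A,\B)=\{\,A^*B\mid A\in\A,\ B\in\B,\ A^*\text{ exists}\,\}.
$$

We count the scalar operations $\oplus$, $\odot$ and $*$. Like the
elimination methods invoked in \cite{LS,LSDAN}, the algorithm below
requires the closures of its pivots to be defined; see
remark~\ref{r:pivots}.

\begin{thm}[Litvinov, Sobolevski\u{\i}]\label{t:main}
The interval $\A^*\B$ is the least interval containing
$\Sigma_{\min}(\A,\B)$, and both its bounds belong to this set. It can be
computed in $O(n^2(n+s))$ operations.
\end{thm}

\begin{proof}
If $A\cle A'$ and $B\cle B'$, then every solution of $A'X\oplus B'\cle X$
also solves $AX\oplus B\cle X$. So, when the closures exist,
lemma~\ref{l:least} gives
\begin{equation}\label{e:mono}
  A^*B\cle(A')^*B'.
\end{equation}
The bounds in \eqref{e:bounds} are therefore the least and the greatest
element of $\Sigma_{\min}(\A,\B)$. This proves the first assertion.

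Each bound is the least solution of an inequality \eqref{e:ineq}. To
compute it, separate the first row $x$ of $X$ from the remaining rows $Y$:
$$
  \begin{pmatrix}a&u\\ v&D\end{pmatrix}
  \begin{pmatrix}x\\ Y\end{pmatrix}\oplus
  \begin{pmatrix}b\\ C\end{pmatrix}\cle
  \begin{pmatrix}x\\ Y\end{pmatrix}.
$$
The scalar $a$ is the \emph{pivot}. By lemma~\ref{l:least}, for a given $Y$
the least $x$ satisfying the first row is
\begin{equation}\label{e:back}
  x=a^*(uY\oplus b).
\end{equation}
Decreasing $x$ cannot violate the other rows. Hence $Y$ is part of a
solution if and only if
\begin{equation}\label{e:reduced}
  (D\oplus va^*u)\,Y\oplus(C\oplus va^*b)\cle Y.
\end{equation}
The least solution thus consists of the least $Y$ satisfying
\eqref{e:reduced} and the row \eqref{e:back}. We have reduced $n$ by one at
the cost of $O(n(n+s))$ operations, and for $n=1$ the answer is $a^*b$.
\end{proof}

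\begin{remark}\label{r:pivots}
The closures of the pivots exist automatically if $S$ satisfies the
cancellation condition, or if every nonempty bounded subset of $S$ has a
sum (as in the $a$-complete and $b$-complete semirings of \cite{LS}).
Indeed, the pivots do not depend on $B$. The $i$th column of $A^*$ solves
\eqref{e:ineq} with $B$ the zero column, so its tails solve the successive
reduced inequalities. The $i$th pivot $a$ therefore satisfies $ay\cle y$,
where $y=(A^*)_{ii}\cge\1$. In the first case $a^*=\1$ by
\eqref{e:cancel}. In the second, $a^*$ exists because $a^k\cle y$ for
all $k$.
\end{remark}

\subsection{Stabilization of the iterative process}

\begin{thm}\label{t:iter}
Let $S$ satisfy the cancellation condition and let $\uA^*$ exist. Then
every $A\in\A$ has a closure. If $\X_0\cle\A^*\B$ and
$\X_{k+1}=\A\X_k\oplus\B$, then $\X_k=\A^*\B$ for all $k\ge n$.
\end{thm}

\begin{proof}
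Let $A\in\A$, and let $c$ be the weight in $A$ of a path of length $k$ from
$i$ to $i$. Put $y=(\uA^*)_{ii}\cge\1$. From $A^k\uA^*\cle\uA^*$ we get
$cy\cle y$, so $c\cle\1$ by \eqref{e:cancel}. Thus
$A^*=E\oplus\dots\oplus A^{n-1}$ by lemma~\ref{l:delete}.

Now let $A$, $B$, $X_k$ be the lower bounds of $\A$, $\B$, $\X_k$, or else
their upper bounds. For $k\ge n$,
$$
  X_k=A^kX_0\oplus(E\oplus\dots\oplus A^{k-1})B=A^kX_0\oplus A^*B=A^*B,
$$
since $A^kX_0\cle A^kA^*B\cle A^*B$.
\end{proof}

This contains Theorem~5 of \cite{LS}, where $S$ is in addition commutative,
is algebraically closed and satisfies the stabilization condition, and
$\A$ satisfies the spectral condition discussed next.

\section{Spectral conditions and existence of the closure}
\label{s:spectral}

\subsection{Two examples}

A scalar $\lambda$ is an \emph{eigenvalue} of $A$ if $AV=\lambda V$ for some
nonzero column $V$. In \cite{LS}, eigenvalues and eigenvectors of $\A$ are
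taken in the strong interval extension, and $\rho(\A)$ is the sum of the
upper bounds of the eigenvalues. The spectral condition is
$\rho(\A)\cle\1$.

Over a commutative semiring with cancellation, this condition follows from
the standing assumption. Indeed, if $\uA V=\lambda V$ with $V$ nonzero,
then $Y=\uA^*V\cge V$ is nonzero and $\lambda Y=\uA^*\uA V\cle Y$, so
$\lambda\cle\1$ by \eqref{e:cancel}. The converse is false.

\begin{example}\label{x:rmax}
Let $S=\rmax=\mathbb{R}\cup\{-\infty\}$, with $\oplus=\max$, $\odot=+$,
$\0=-\infty$ and $\1=0$. Put
$$
  \A=\begin{pmatrix}[0,0]&[0,0]\\ \0&[-1,1]\end{pmatrix},\qquad
  \B=\begin{pmatrix}[0,0]\\ {[0,0]}\end{pmatrix}.
$$
Let $\lambda$ and $v_1,v_2$ be the lower bounds of an eigenvalue and of the
entries of its eigenvector. Then
$$
  \max(v_1,v_2)=\lambda+v_1,\qquad -1+v_2=\lambda+v_2.
$$
A finite $v_2$ would give $\lambda=-1$ and $\max(v_1,v_2)=v_1-1$, which is
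impossible. So the second entry of the eigenvector is zero, the first has
finite bounds, and the only eigenvalue is $[0,0]$. Thus $\rho(\A)=\1$.
However, if the iteration starts from zero, the second entry of $\X_k$ has
upper bound $k-1$ for $k\ge1$. The process does not stabilize, and $\uA^*$
does not exist.
\end{example}

\begin{example}\label{x:plane}
In general it is not enough to use the eigenvalues of $\uA$ instead. Let
$S=\mathbb{R}^2\cup\{\0\}$ with coordinatewise $\max$ and $+$. This is a
commutative semifield. It is algebraically closed (roots of all orders
exist) and satisfies the stabilization condition ($x^k\oplus y$ is
eventually constant if $x\cle\1$ and $y\ne\0$). Read each interval $[p,q]$
of example~\ref{x:rmax} as the point $(p,q)\in S$. The same calculation
shows that the resulting point matrix has $\1$ as its only eigenvalue and
has no closure.
\end{example}

The proof in \cite{LS} shows that each eigenvalue of $\uA$ is an eigenvalue
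of a diagonal block, and then applies the spectral bound to every block. In
these examples the second block contributes no eigenvalue of the whole
matrix, so the bound does not reach it. That a block need not contribute an
eigenvalue is known in max algebra; see \cite{BSS}, Theorem~2.1.

\subsection{Two sufficient conditions}

Let $S$ satisfy the cancellation condition. Call two indices equivalent if
paths of nonzero weight join them in both directions. The \emph{diagonal
blocks} of $A$ are its principal submatrices on the equivalence classes.

\begin{prop}\label{p:exist}
Under the cancellation condition, $A^*$ exists in each of the following
cases:
\begin{enumerate}
\item every diagonal block of $A$ has an eigenvalue $\cle\1$;
\item $S$ is commutative, linearly ordered and algebraically closed, and
all eigenvalues of $A$ are $\cle\1$.
\end{enumerate}
\end{prop}

The proof of the second case is the standard construction of an eigenvector
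(see \cite{CG}), written without division.

\begin{proof}
We check the hypothesis of lemma~\ref{l:delete}.

1. A closed path of nonzero weight lies within one block $D$, and by
assumption $DV\cle V$ for some nonzero $V=(v_i)$. Hence $wv_j\cle v_i$
whenever $w$ is the weight of a path in $D$ from $i$ to $j$. Choosing
$v_j\ne\0$ and $w\ne\0$, we see that every $v_i$ is nonzero. Taking $j=i$,
we get $w\cle\1$ from \eqref{e:cancel}.

2. For $1\le i,k\le n$ choose a $k$th root of $(A^k)_{ii}$, and let
$\lambda$ be the greatest of these roots. Then closed paths of length
$k\le n$ have weight $\cle\lambda^k$, and $(A^m)_{ii}=\lambda^m$ for some
$i$ and some $1\le m\le n$. It suffices to exclude $\lambda\succ\1$. In
that case put $M=\bigoplus_{l=0}^{n-1}\lambda^{n-1-l}A^l$. Deleting a
closed piece from each path of length $n$ gives
$A^n\cle\bigoplus_{k=1}^n\lambda^kA^{n-k}=\lambda M$. Therefore
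$$
  \lambda M=\lambda M\oplus A^n=\lambda^nE\oplus AM.
$$
Since $(AM)_{ii}\cge\lambda^{n-m}(A^m)_{ii}=\lambda^n$, the $i$th column
$V$ of $M$ satisfies $AV=\lambda V$. It is nonzero because
$M_{ii}\cge\lambda^{n-1}\cge\1$. So $\lambda\succ\1$ is an eigenvalue, a
contradiction.
\end{proof}

Either condition, imposed on $\uA$, can thus replace the existence of
$\uA^*$ in theorem~\ref{t:iter}. The first is the condition that the proof
in \cite{LS} actually uses. It holds, in particular, for an irreducible
$\A$ with an eigenvalue whose upper bound is $\cle\1$. The second applies
to reducible and irreducible matrices over $\rmax$ alike, and
example~\ref{x:plane} shows that its hypothesis of linear order cannot be
omitted.

\section{An extension: Positive semirings}\label{s:positive}

A \emph{positive} semiring need not be idempotent; it carries a partial
order for which $\0$ is least and both operations are monotone. In
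section~5 of \cite{LS}, the closure in such a semiring, and in its matrix
semirings, is a partial operation that is monotone by definition. Then
\eqref{e:mono} is immediate, and the bounds in \eqref{e:bounds} are again
the least and the greatest of the matrices $A^*B$ with $A\in\A$, $B\in\B$.
This is Theorem~6 of \cite{LS}, and here the argument is the same as
theirs.

\end{document}
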